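# On the Optimal Depth and Width of Sparse Geometric MPNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing networks for molecules usually run on sparse graphs, with few layers and a width that does not grow with the input. Sverdlov and Dym proved that equivariant networks of depth $d+1$ identify generic connected geometric graphs in $\mathbb R^d$. Their architecture, EGenNet, separates such graphs on up to $N$ nodes using $2Nd+1$ vector channels.

This paper shows that the optimal depth is $\lceil (d+1)/2\rceil$, and that at this depth the number of channels need not depend on $N$. With $6d-3$ channels and almost any weights, the node features of EGenNet identify almost every realization of every connected graph, of any size. At least $d$ channels are necessary. In $\mathbb R^3$, two layers and four channels suffice.

## 1 Introduction

A geometric graph is a graph whose nodes have positions in $\mathbb R^d$. An invariant model *identifies* such a graph if its output determines both the edges and the positions, up to relabeling and rigid motion. Several architectures identify all point clouds when every pair of nodes may interact (Hordan et al., 2023; Dym et al., 2026). On a sparse graph, each node sees only a neighborhood, and identification becomes a question about rigidity.

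Sverdlov and Dym (2025) proved that maximally expressive equivariant geometric graph neural networks (E-GGNNs) of depth $d+1$ identify every generic connected graph. They also proved that EGenNet, with this depth and $2Nd+1$ channels, separates generic connected graphs on at most $N$ nodes. To our knowledge, these are the best existing bounds for arbitrary connected graphs. They leave two questions.

**Question 1.** Which graphs are generically identified at depth $T$, and what is the least depth that covers all connected graphs?

Theorem 3.1 shows that they are the graphs whose $2T$-th power is generically globally rigid. The least depth is therefore $\lceil (d+1)/2\rceil$.

**Question 2.** Must the number of channels grow with the number of nodes?

A node of large degree cannot store its neighborhood in a few vectors, so injective aggregation is unavailable at constant width. Nevertheless, the answer is no. Our main result, Theorem 4.1, shows that the nodes of a narrow EGenNet jointly determine almost every input, with no bound on size or degree. The input is separated from all competing graphs simultaneously, including non-generic ones. The exceptional null set depends on the weights. After a small change to the network, Corollary 4.2 gives weights that identify every generic connected graph up to a prescribed size.

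**Contributions.** Let $D_N$ be the number of degrees of freedom of $N$ points modulo rigid motions. The bounds compare as follows, with lower bounds on channels and outputs referring to EGenNet.

| | Depth | Vector channels | Global outputs |
|---|---|---|---|
| Sverdlov and Dym (2025) | $d+1$ | $2Nd+1$ | $2Nd+1$ |
| Sufficient (this paper) | $\lceil (d+1)/2\rceil$ | $6d-3$, or $4$ if $d=3$ | $D_N+1$ |
| Necessary (this paper) | $\lceil (d+1)/2\rceil$ | $d$ | $D_N$ |

**Appendix.** Appendix A discusses related work, and Appendix B contains the complete proofs.

## 2 Setup: Geometric Graphs, Rigidity and Equivariant Networks

**Geometric graphs.** We use the framework of Sverdlov and Dym (2025), which builds on Joshi et al. (2023). A geometric graph $\mathcal G=(A,X)$ consists of a simple undirected graph $A$ on $\{1,\dots,n\}$ and positions $X=(x_1,\dots,x_n)$ in $\mathbb R^d$. We write $\mathcal N_i$ for the neighbors of $i$, and $B_t(i)$ for the nodes within $t$ hops of $i$. The power $A^k$ joins distinct nodes at most $k$ hops apart.

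Configurations are *congruent* if they differ by a translation and an element of $O(d)$. Geometric graphs are *isomorphic* if, after relabeling, they have the same edges and congruent positions. Put
$$D_n=\sum_{k=1}^n\min(k-1,d),\qquad T_d=\left\lceil \frac{d+1}2\right\rceil .$$
For $n\ge d$, we have $D_n=nd-\binom{d+1}2$.

**Generic separation and rigidity.** We call $X$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. An invariant function $F$ *identifies* $\mathcal G$ if $F(\mathcal G')=F(\mathcal G)$ forces $\mathcal G'$ to be isomorphic to $\mathcal G$. It *generically identifies* $A$ if it identifies $(A,X)$ for every generic $X$. It *generically fails to identify* $A$ if it does so for no generic $X$.

A graph is *generically globally rigid* if, for every generic $X$, each configuration with the same edge lengths as $X$ is congruent to $X$. We use two known results.

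- **(R1)** If a graph is not generically globally rigid, then every generic $X$ has a non-congruent configuration with the same edge lengths (Gortler et al., 2010).
- **(R2)** If $A$ is connected, then $A^{d+1}$ is generically globally rigid in $\mathbb R^d$ (Cheung and Whiteley, 2005; Jordán and Tanigawa, 2022).

**E-GGNN.** An E-GGNN of depth $T$ starts from $v_i^{(0)}=0$ and computes
$$v_i^{(t)}=f_t\big(\{\!\!\{(v_j^{(t-1)},x_i-x_j):j\in\mathcal N_i\}\!\!\}\big),\qquad s_i=f_{\rm inv}(v_i^{(T)}),\qquad F=\mathrm{ReadOut}\{\!\!\{s_1,\dots,s_n\}\!\!\}.$$
Here each $f_t$ is $O(d)$-equivariant and $f_{\rm inv}$ is invariant. The network is *maximally expressive* if the $f_t$ and ReadOut are injective and $f_{\rm inv}$ separates orbits.

## 3 Expressive power of E-GGNN at a given depth

**Theorem 3.1 (expressive power at depth $T$).** Let $d,T\ge1$. If $A^{2T}$ is not generically globally rigid in $\mathbb R^d$, then every E-GGNN of depth $T$ generically fails to identify $A$. If it is, then every maximally expressive E-GGNN of depth $T$ generically identifies $A$.

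*Proof idea.* Sverdlov and Dym recover $B_T(i)$ up to congruence and then use the distances from $i$. We use all distances within the ball. The pairs that share such a ball are exactly the edges of $A^{2T}$.

**Corollary 3.2 (optimal depth).** A maximally expressive E-GGNN of depth $T\ge T_d$ generically identifies every connected graph. If $1\le T<T_d$, every E-GGNN of depth $T$ generically fails to identify every path with at least $d+2$ nodes.

*Proof.* The first claim follows from (R2). For the second, $2T\le d$. Number the nodes along the path and reflect $x_1$ in the hyperplane through $x_2,\dots,x_{d+1}$. This preserves the edge lengths of $A^{2T}$ but changes $\|x_1-x_{d+2}\|$. ∎

Thus $T_d$ can replace $d+1$, with no other change, in Theorem 4.1 and Corollary 5.2 of Sverdlov and Dym (2025).

## 4 Building a generically complete E-GGNN of constant width

### 4.1 The EGenNet architecture

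**Aggregation.** Each node holds $C$ vectors in $\mathbb R^d$, called channels. They start at zero and are updated by
$$v^{(t)}_{i,q}=\sum_{j\in\mathcal N_i}\Big(w_{ij}^{(t,q,0)}(x_i-x_j)+\sum_{c=1}^C w_{ij}^{(t,q,c)}\,v^{(t-1)}_{j,c}\Big).\tag{1}$$
For each index $\nu=(t,q,c)$, the coefficient is a single neuron:
$$w_{ij}^\nu=\tanh\Big(a_\nu\, g(\|x_i-x_j\|)+\sum_{c'=1}^C b_{\nu,c'}\,g(\|v^{(t-1)}_{j,c'}\|)+\beta_\nu\Big).\tag{2}$$

**Invariant features and ReadOut.** For $q\le C$ and $m\le M$, set
$$s_{i,q}=\Big\|\sum_{c=1}^C\Theta_{c,q}v^{(T)}_{i,c}\Big\|^2,\qquad F_m=\sum_{i=1}^n\tanh\Big(\alpha_{m,0}+\sum_{q=1}^C\alpha_{m,q}\,g(s_{i,q})\Big).\tag{3}$$
Write $\theta=(a,b,\beta,\Theta)$ and $F_{\theta,\alpha}=(F_1,\dots,F_M)$. Taking $g(r)=r$ and $M=C$ gives the EGenNet of Sverdlov and Dym. We let $M$ differ from $C$, and we allow either $g(r)=r$ or $g(r)=\log(1+r)$.

### 4.2 Identification with few channels

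**Theorem 4.1 (constant width at optimal depth).** Let $d\ge2$ and $T\ge T_d$. Suppose that $C\ge6d-3$, or that $d=3$ and $C\ge4$.

1. For Lebesgue almost every $\theta$, every connected graph $A$ of any size, and almost every $X$, the multiset $\{\!\!\{s_1,\dots,s_n\}\!\!\}$ identifies $(A,X)$.
2. Let $M\ge D_N+1$. For almost every $(\theta,\alpha)$, every connected $A$ on at most $N$ nodes, and almost every $X$, the function $F_{\theta,\alpha}$ identifies $(A,X)$ among all geometric graphs on at most $N$ nodes.

*Proof idea.* In polynomial identities, one tanh neuron behaves like an independent coefficient on every edge. With such coefficients, $C-1$ channels can route an infinitesimally rigid set of distance measurements through a spanning tree. The network therefore leaves only finitely many competitors, even after any one channel is deleted. The random weights of that channel then eliminate every competitor that any choice of its weights could eliminate. Applying this to each channel in turn, from the last layer to the first, leaves only competitors with the same edges and the same lengths on $A^{2T}$.

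Call a parameter vector *rational* if its biases $\beta_\nu,\alpha_{m,0}$ lie in $\mathbb Q\log2$ and its other entries lie in $\mathbb Q$.

**Corollary 4.2 (all generic inputs).** In the setting of Theorem 4.1(2), let $g(r)=\log(1+r)$. There is an open set of parameters, of full measure, in which every rational $(\theta,\alpha)$ has the following property. Among all geometric graphs on at most $N$ nodes, $F_{\theta,\alpha}$ identifies every generic connected one.

The next result shows that the number of channels has the right order, and that the number of outputs is within one of optimal. Its last part shows that a narrow network cannot be maximally expressive on graphs with distinct edge lengths, which is the property established in the proof for $2Nd+1$ channels.

**Proposition 4.3 (lower bounds).** Let $d\ge2$, and fix any depth and parameters.

1. If $C<d$ and $A$ has more than $\binom{d+1}2$ nodes, the node features fail to identify $(A,X)$ for almost every $X$.
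2. If $A$ has $N\ge d$ nodes and $M<D_N$, then $F_{\theta,\alpha}$ fails to identify $(A,X)$ among $N$-node graphs for almost every $X$.
3. There are two non-isomorphic stars on at most $4TC+5$ nodes, each with distinct edge lengths, whose node features agree.

## 5 Limitations and Future Work

We do not claim that almost every narrow network separates all algebraically generic pairs at once. That conclusion is proved only for the weights and encoding of Corollary 4.2. The results concern exact arithmetic and give no guarantee of stability or trainability. The least number of channels in $\mathbb R^3$ is three or four, and we have not determined which.

## A Related Work

**Completeness.** Dym et al. (2026) prove completeness on all three-dimensional point clouds, including symmetric ones, using scalar and vector features and all-to-all messages. One head of their network separates any fixed pair, while their simultaneous guarantee uses a number of heads linear in the dimension of the input domain. Cen et al. (2025) obtain completeness through canonical forms of the whole geometric graph. Hordan et al. (2026) prove completeness of local MACE on strongly regular clouds. They assume neighborhoods of bounded size $K$, linked by overlaps of $d+1$ affinely independent points, and use representations of order about $K^2$. Theorem 4.1 treats almost every input, but needs no degree bound, overlap condition or higher-order features.

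**Narrow networks.** For countable feature alphabets, Amir et al. (2023) and Bravo et al. (2024) attain Weisfeiler–Leman power with one-dimensional features. Linear independence over $\mathbb Q$ is central to the latter work, as it is to Lemma B.2. Our inputs have a continuum of competitors, which must first be reduced to a finite set.

**Sources of the techniques.** Lemma B.1 and the propagation of rotations in the proof of Theorem 3.1 come from Sverdlov and Dym (2025). The readout argument is the dimension count of Dym and Gortler (2024) and Amir et al. (2023), with one input held fixed. Lemma B.6 is analogous to the theorem of Tanigawa (2014) that vertex-redundant rigidity implies global rigidity, with channels in place of vertices.

## B Proofs

### B.1 Proof of Theorem 3.1

**Lemma B.1.** Let $(A,X)$ and $(A',X')$ have the same nodes, and let the edge lengths of $(A,X)$ be distinct. If each node has the same set of incident edge lengths in both graphs, then $A=A'$ and corresponding edges have equal lengths.

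*Proof.* The length of an edge of $A'$ occurs at both its endpoints. In $(A,X)$ this length occurs only at the endpoints of a single edge, so the two edges coincide. Every edge length of $(A,X)$ occurs in $(A',X')$, so every edge of $A$ arises in this way. ∎

Suppose that $A^{2T}$ is generically globally rigid, $X$ is generic, and a maximally expressive network agrees on $(A,X)$ and $(A',X')$. After relabeling, $v_i^{(T)}=R_iv_i'^{(T)}$ for some $R_i\in O(d)$. By equivariance and injectivity, an equality $v_j^{(t)}=Rv_j'^{(t)}$ with $t\ge1$ implies
$$\{\!\!\{(v_k^{(t-1)},x_j-x_k):k\in\mathcal N_j\}\!\!\}=\{\!\!\{(Rv_k'^{(t-1)},R(x'_j-x'_k)):k\in\mathcal N'_j\}\!\!\}.\tag{4}$$
Taking $t=T$ and applying Lemma B.1 gives $A=A'$, with equal edge lengths. These lengths are distinct, so (4) always matches the term of $k$ with the term of $k$. Induction along paths from $i$ now gives $x_i-x_k=R_i(x_i'-x_k')$ for all $k\in B_T(i)$. The ends of each edge of $A^{2T}$ lie in a common ball $B_T(i)$, so its length is preserved. Hence $X'$ is congruent to $X$.

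Now suppose that $A^{2T}$ is not generically globally rigid, and let $X$ be generic. If $A$ is disconnected, translating one component far away changes the isomorphism class and no feature.

If $A$ is connected, then $n\ge3$. By (R1), some $X'$ not congruent to $X$ has the same lengths on $A^{2T}$. Each ball $B_T(i)$ is a clique of $A^{2T}$, so $X$ and $X'$ are congruent on it. Since $s_i$ depends only on $A$ and the positions in this ball, $s_i=s_i'$. An isomorphism between $(A,X)$ and $(A,X')$ would fix every edge, because edge lengths are distinct. It would then fix every node, because $A$ is connected and $n\ge3$. This contradicts non-congruence. ∎

### B.2 Proof of Theorem 4.1

**Background on definable sets.** A set or map is *definable* if it has a first-order description, with real constants, in $(\mathbb R,+,\cdot,<,\exp)$. The networks (1)–(3) are definable jointly in positions and parameters. This structure is o-minimal (Wilkie, 1996), which has the following consequences (van den Dries, 1998, Chapters 3, 4 and 7).

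- **(O1)** Definable sets are Borel. For a definable subset of $\mathbb R^m$, being null, having empty interior and having dimension less than $m$ are equivalent. Definable maps on $\mathbb R^m$ are $C^1$ outside a closed null set.
- **(O2)** Definable maps do not increase dimension, and definable sets of dimension zero are finite. For a definable map $\Psi$, the set $Y_e$ of values whose fiber has dimension $e$ is definable, and $\dim\Psi^{-1}(Y_e)=\dim Y_e+e$.

The exceptional sets to which we apply Fubini's theorem are definable, hence measurable. There are countably many graphs, so we may fix one connected graph $A$. Part 1 is trivial for $n=1$, so assume $n\ge2$ until that part is proved.

**Frozen networks.** A *frozen network* on $A$ is given by (1) with arbitrary constants $w^\nu_{ij}=w^\nu_{ji}$ as coefficients. Its node features are the squared norms of its final channels. For an edge $e=ij$, write $\ell_e=g(\|x_i-x_j\|)$.

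**Lemma B.2.** For almost every $X$, the numbers $\ell_e$ are linearly independent over $\mathbb Q$. For such $X$, let $P$ be a real polynomial in the variables $a_\nu,w_e^\nu$. If $P$ vanishes for all real $a$ upon substituting $w_e^\nu=\tanh(a_\nu\ell_e)$, then $P=0$.

*Proof.* Fix a nonzero rational vector $(\mu_e)$. The function $\sum_e\mu_e\ell_e$ is continuous in $X$. It is analytic on the configurations of distinct points, which form a dense connected open set since $d\ge2$. If $\mu_{ij}\ne0$, it is not differentiable at a configuration whose only coincidence is $x_i=x_j$, because $g'(0)=1$. So it is not identically zero, and its zero set is null. A countable union gives the first claim.

For the second claim we may treat one index $\nu$ at a time. Suppose $P\neq0$. Substitute $w_e=(y_e-1)/(y_e+1)$ and clear denominators to obtain a nonzero polynomial $\sum_\mu p_\mu(a)y^\mu$. At $y_e=\exp(2a\ell_e)$ it becomes $\sum_\mu p_\mu(a)\exp(2a\langle\mu,\ell\rangle)$. The exponents are distinct, so one term dominates as $a\to\infty$, and the sum does not vanish identically. ∎

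**Lemma B.3.** On a spanning tree of $A$, consider (1) with $m$ channels and constant coefficients that need not be symmetric. A frozen network with $2m$ channels computes, at each node, all the vectors that this network computes there.

*Proof.* Give non-tree edges zero coefficients. Two-color the tree, and assign a bank of $m$ channels to each color. On a tree edge $ij$, consider the coefficients that write to the bank of $i$ and read either the displacement or the bank of $j$. Set them to the prescribed coefficients of the message from $j$ to $i$. Do the same with $i$ and $j$ exchanged, and set the remaining coefficients to zero. The two prescriptions write to different banks, so they do not conflict. By induction on $t$, each node holds the required vectors in its own bank. ∎

**Lemma B.4 (rigid routing).** Some frozen network of depth $T$ with $C-1$ channels has node features whose Jacobian in $X$ has rank at least $D_n$ for almost every $X$.

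*Proof.* The Jacobian is polynomial in $X$, so one $X$ suffices. We use only the edges of a spanning tree $\Gamma$. Balls and hop distances in this proof refer to $\Gamma$.

*The case $C\ge6d-3$.* By Lemma B.3, we may use $3d-2$ channels with non-symmetric coefficients. Root $\Gamma$ and number its nodes in breadth-first order. Count each node among its own descendants. Let $P_j^t$ consist of the first $d$ nodes of $B_t(j)$, and let $Q_j$ consist of the first $d$ descendants of $j$. In either case, take all of them if there are fewer than $d$. Put
$$U_j^t=P_j^t\cup(Q_j\cap B_t(j)).$$

If $u\in U_j^t\setminus\{j\}$ and $j'$ is the neighbor of $j$ toward $u$, then $u\in U_{j'}^{t-1}$. Indeed, an element among the first $d$ of a set is among the first $d$ of any subset containing it. Also $x_u-x_j=(x_u-x_{j'})-(x_j-x_{j'})$. Hence, at each time $t<T$, node $j$ can hold $x_u-x_j$ for all $u\in U_j^t\setminus\{j\}$, using at most $2d-1$ channels. At time $T$, it can place in each channel any difference $x_k-x_u$ with $k,u\in U_j^T$. We then say that $j$ *measures* the pair $ku$.

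Fix a node $k$, with successive ancestors $k_0=k,k_1,\dots$, and let $\mu=\min(d,k-1)$. Let $H\le T-1$ be the largest index for which $k_H$ exists and $k\in Q_{k_H}$. Then $k\in U^T_{k_h}$ for all $h\le H$. We claim that
$$|B_T(k_h)\cap\{1,\dots,k-1\}|\ \ge\ \mu-2(H-h)\qquad(0\le h\le H).\tag{5}$$

We may assume that the left side is less than $\mu$. Then some $u<k$ lies outside $B_T(k_h)$. Descendants of $k_h$ that precede $k$ are within $h$ hops of $k_h$, so $u$ is not a descendant. The ball therefore contains $k_1,\dots,k_h$ and the next $T$ nodes on the path from $k_h$ to $u$. These $h+T$ nodes all precede $k$. Since $\mu\le2T-1$, inequality (5) follows once we show
$$h\le2H+1-T.\tag{6}$$
This is clear if $H=T-1$. Otherwise, let $c=k_H$ if $k_H$ is the root, and let $c=k_{H+1}$ if it is not. In both cases $c$ has at least $\mu$ descendants preceding $k$, so one of them lies outside $B_T(k_h)$. That descendant is within $H+1$ hops of $c$, and $c$ is within $H+1-h$ hops of $k_h$. Thus $T+1\le2H+2-h$, which is (6).

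For $m=1,\dots,\mu$, put $h(m)=\max(0,H-\lfloor(\mu-m)/2\rfloor)$. By (5), the set $P^T_{k_{h(m)}}$ contains at least $m$ nodes preceding $k$. Choose one of them, $u_m$, different from $u_1,\dots,u_{m-1}$, and let $k_{h(m)}$ measure $ku_m$.

Do this for every $k$. A node $j$ measures at most $d$ pairs for itself, and at most two for each member of $Q_j\setminus\{j\}$. The total is at most $3d-2$. Each node $k$ has been paired with $\min(d,k-1)$ distinct earlier nodes. The Jacobian of the measured squared distances is block triangular, and its $k$-th diagonal block has rows $2(x_k-x_{u_m})$. These rows are independent for generic $X$, so the rank is at least $D_n$.

*The case $d=3$, $C\ge4$.* We construct a frozen network with three channels and two layers. For larger $T$, prepend layers with zero coefficients. For $n=2$ it suffices to measure the single edge, so let $n\ge3$.

First consider a path $p_0,\dots,p_L$. Put $z_k=x_{p_k}-x_{p_{k-1}}$ for $1\le k\le L$, and $z_0=z_{L+1}=0$. Index channels modulo 3. Let $\gamma_k=(1,2,3)$ for odd $k$ and $\gamma_k=(1,3,2)$ for even $k$. The nonzero coefficients on the edge $p_{k-1}p_k$ are as follows.

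- In layer 1, the edge writes the displacement to channel $k$ with coefficient 1.
- In layer 2, it writes the displacement to each channel $q$ with coefficient $\gamma_k^q$. If $k\ge2$, it also adds the sender's channel $k-1$ with coefficient 1.

After layer 1, node $p_k$ holds $0,z_k,-z_{k+1}$ in channels $k-1,k,k+1$. After layer 2, for $k\ge1$, its channel $q$ holds
$$z_{k-1}+y_k^q,\qquad\text{where } y_k^q=\gamma_k^qz_k-\gamma_{k+1}^qz_{k+1}.$$

Let $L\ge2$, and let any three or fewer of $z_1,\dots,z_L$ be linearly independent. Consider a velocity $\dot X$ under which the features at $p_2,\dots,p_L$ are stationary. The three numbers $\gamma_L^q$ are distinct, so the features at $p_L$ make the Gram matrix of $(z_{L-1},z_L)$ stationary. If $2\le k<L$ and the Gram matrix of $(z_k,z_{k+1})$ is stationary, then the features at $p_k$ make
$$\|z_{k-1}\|^2+2\gamma_k^q\langle z_{k-1},z_k\rangle-2\gamma_{k+1}^q\langle z_{k-1},z_{k+1}\rangle$$
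stationary for $q=1,2,3$. The vectors $(1,1,1),\gamma_k,\gamma_{k+1}$ are independent, so the Gram matrix of $(z_{k-1},z_k,z_{k+1})$ is stationary. An independent pair or triple in $\mathbb R^3$ with stationary Gram matrix moves by a unique infinitesimal rotation. By downward induction, there is a single $\omega$ with
$$\dot z_k=\omega\times z_k\qquad(1\le k\le L).\tag{7}$$

Now build $\Gamma$ by starting with a path between two leaves and repeatedly attaching a path that ends at a new leaf of $\Gamma$. Each attachment node is a non-leaf of the current subtree. We choose positions and coefficients to maintain two properties:

- The Jacobian has rank at least $3n'-6$, where $n'$ is the current number of nodes.
- Each non-leaf has two independent first-layer vectors.

Both hold for the initial path, the first by (7).

Attach $p_1,\dots,p_L$ at $p_0$, and let $u,u'$ be independent first-layer vectors at $p_0$. Choose the new edge vectors in general position with respect to $u,u'$, including $y_1^3\notin\operatorname{span}(u,u')$. Use the path coefficients above, with all displacement coefficients multiplied by $\varepsilon$. In layer 2, let the edge $p_0p_1$ also read, with coefficient $\varepsilon$, the channel of $u$ for outputs $q=1,2$ and the channel of $u'$ for $q=3$. Write $(u_1,u_2,u_3)=(u,u,u')$.

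Divide the features at the new nodes by $\varepsilon^2$. All features remain polynomial in $(\varepsilon,X)$. At $\varepsilon=0$, the old nodes have their old features, $p_1$ has the features $\|u_q+y_1^q\|^2$, and $p_2,\dots,p_L$ have the path features. The Jacobian is then block triangular. We show that its new diagonal block is injective. Take a velocity that vanishes on the old nodes and leaves the new features stationary.

If $L=1$, then $\dot z_1$ is orthogonal to $u+z_1$, $u+2z_1$ and $u'+3z_1$, so it is zero. If $L\ge2$, then (7) holds, and the features at $p_1$ give $\langle\omega,y_1^q\times u_q\rangle=0$. Since $y_1^1,y_1^2,u$ are independent, the equations for $q=1,2$ force $\omega$ to be parallel to $u$. The equation for $q=3$ then forces $\omega=0$.

The rank at $\varepsilon=0$ is therefore at least $3(n'+L)-6$. This persists for small $\varepsilon\ne0$, as does the independence at old non-leaves. Each new non-leaf holds the independent vectors $\varepsilon z_k$ and $-\varepsilon z_{k+1}$. This completes the induction. ∎

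**From frozen networks to EGenNet.** Divide $\theta$ into *blocks*. There is one block for each channel of each layer, containing the parameters of the neurons that compute it, and one for each column of $\Theta$. A block is *radial* if its entries $b_{\nu,c'}$ are zero. Columns of $\Theta$ always count as radial.

Let $\mathcal L_n$ be the linear space of configurations in which $x_k$ lies in the span of the first $\min(k-1,d)$ coordinate vectors. It has dimension $D_n$ and meets every congruence class, by Gram–Schmidt. A *competitor* is a geometric graph $(A',X')$ on $\{1,\dots,n\}$ with $X'\in\mathcal L_n$. Write $S=(s_1,\dots,s_n)$ for the ordered node features.

**Lemma B.5 (finitely many competitors).** Consider a network of the form (1)–(3) and depth $T$, with at least $C-1$ channels in each layer and at least $C-1$ features per node. Any set of its blocks may be constrained to be radial. For almost every choice of $X$ and the free parameters, only finitely many competitors have the same $S$ as $(A,X)$, and each has distinct nonzero pairwise distances.

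*Proof.* We first show that the Jacobian of $S$ in $X$ has rank at least $D_n$ almost everywhere. Pad the network of Lemma B.4 with zeros, and let $S_t$ be the feature map obtained by using neurons (2) in its first $t$ layers. The rank bound holds for $S_0$. Assume it for $S_{t-1}$.

For almost every choice of $X$ and the parameters of the first $t-1$ layers, three things hold: Lemma B.2 applies, all inputs to layer $t$ (including the norms) are differentiable in $X$, and some $D_n\times D_n$ Jacobian minor of $S_{t-1}$ is nonzero. Fix such a choice. The same minor for $S_t$ is analytic in the parameters of layer $t$.

Restrict these parameters to $b=0$ and $\beta=0$. Then
$$w_e^\nu=\tanh(a_\nu\ell_e),\qquad \nabla_Xw_e^\nu=a_\nu\big(1-(w_e^\nu)^2\big)\nabla_X\ell_e ,$$
so the chain rule expresses the minor as a polynomial $P(a,w)$. Evaluating this polynomial at $a=0$, with $w$ equal to the frozen coefficients, gives the nonzero minor of $S_{t-1}$. Thus $P\ne0$. By Lemma B.2 the analytic minor is not identically zero, so it is nonzero almost everywhere. This proves the bound for $S_t$. Finally, the minors of $S$ are polynomial in $\Theta$, so the bound passes from $S_T$ to almost every $\Theta$.

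Fix parameters for which the rank bound holds at almost every $X$. For each $A'$, consider $S(A',\cdot)$ on $\mathcal L_n$. By (O2), its values with infinite fiber form a set of dimension less than $D_n$. So do its values at configurations with a zero or repeated distance, since those configurations form a proper algebraic subset of $\mathcal L_n$. Let $Y$ be the union of these sets over the finitely many $A'$.

If $\{X:S(A,X)\in Y\}$ were not null, it would contain an open set on which $S(A,\cdot)$ is $C^1$ with rank at least $D_n$. Some projection of $Y$ to $D_n$ coordinates would then have interior, contradicting $\dim Y<D_n$. ∎

**Lemma B.6 (one spare channel).** For almost every $(X,\theta)$, each competitor with the same $S$ as $(A,X)$ at $\theta$ has the same $S$ as $(A,X)$ at every parameter vector whose blocks are all radial.

*Proof.* List the blocks as $\theta_1,\dots,\theta_K$, beginning with the columns of $\Theta$ and continuing through layers $T,T-1,\dots,1$. Call a competitor *$m$-equivalent* if its features agree with those of $(A,X)$ at
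$$(\eta_1,\dots,\eta_m,\theta_{m+1},\dots,\theta_K)\qquad\text{for all radial }\eta_1,\dots,\eta_m .$$
It suffices to show, for each $m\ge1$ and almost every $(X,\theta)$, that $(m-1)$-equivalence implies $m$-equivalence.

Form a reduced network by constraining blocks $1,\dots,m-1$ to be radial and deleting whatever block $m$ computes. If that block is a column of $\Theta$, this discards one feature per node. If it computes a channel, we set to zero the neurons, or entries of $\Theta$, that multiply that channel. All later layers are radial, so they do not read its norm. In either case the reduced network does not depend on $\theta_m$. An $(m-1)$-equivalent competitor agrees with $(A,X)$ in the reduced network for all values of its first $m-1$ blocks.

Lemma B.5 applies to the reduced network. By Fubini's theorem, for almost every $(X,\theta_{m+1},\dots,\theta_K)$, some value of the first $m-1$ blocks leaves only a finite set $Z$ of agreeing competitors. Fix such data. Whatever $\theta_m$ is, all $(m-1)$-equivalent competitors lie in $Z$.

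Let $\mathcal G'\in Z$ fail to be $m$-equivalent, a condition that does not involve $\theta_m$. Choose $\eta_1,\dots,\eta_m$ witnessing this. The difference between the features of $\mathcal G'$ and $(A,X)$ at $(\eta_1,\dots,\eta_{m-1},\theta_m,\dots,\theta_K)$ is analytic in $\theta_m$, because the later layers are radial. It is nonzero at $\theta_m=\eta_m$, hence almost everywhere. So for almost every $\theta_m$, none of these finitely many $\mathcal G'$ is $(m-1)$-equivalent. ∎

**Proof of part 1.** Take $(X,\theta)$ with $X$ generic, outside the null sets of Lemmas B.2, B.5 and B.6. Suppose that $(A',X')$ has the same multiset of node features as $(A,X)$. After a relabeling and a rigid motion, it is a competitor with the same $S$. It therefore has distinct nonzero distances, and it agrees with $(A,X)$ at all radial parameters.

Take $\Theta=I$ and set all neurons to zero except $\nu=(T,1,0)$. Give this neuron $a_\nu=1$, $b_\nu=0$ and bias $\beta$. Then
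$$s_{i,1}=\sum_{j,k\in\mathcal N_i}\tanh(\ell_{ij}+\beta)\tanh(\ell_{ik}+\beta)\,\langle x_i-x_j,x_i-x_k\rangle .$$
This function of $\beta$ extends meromorphically to $\mathbb C$. Its poles on the line $\operatorname{Im}\beta=\pi/2$ have real parts exactly $-\ell_{ij}$ for $j\in\mathcal N_i$. Indeed, the lengths are distinct, so each gives a double pole with leading coefficient $\|x_i-x_j\|^2\neq0$. The same holds for $(A',X')$. By Lemma B.1, $A'=A$ and the two graphs have the same numbers $\ell_e$.

The difference between a frozen feature of $(A,X)$ and the same feature of $(A,X')$ is a polynomial in the coefficients $w_e^\nu$. It vanishes whenever $w_e^\nu=\tanh(a_\nu\ell_e)$, so it is zero by Lemma B.2. Hence all frozen networks with $C$ channels agree on the two graphs.

Let $ku$ be an edge of $A^{2T}$. Choose a shortest path from $k$ to $u$, a node $i$ on it within $T$ hops of both ends, and a spanning tree containing the path. One channel with non-symmetric coefficients can accumulate displacements from both ends toward $i$, producing $x_k-x_u$ there at time $T$. By Lemma B.3, $\|x_k-x_u\|=\|x_k'-x_u'\|$. Since $2T\ge d+1$, (R2) shows that $X$ and $X'$ are congruent. Fubini's theorem gives the stated order of quantifiers. ∎

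**Proof of part 2.** Fix $\theta$ and a graph $\mathcal G$ identified by its node features. For each non-isomorphic $\mathcal G'$, the difference $F_m(\mathcal G)-F_m(\mathcal G')$ is a nonzero analytic function of $\alpha_m\in\mathbb R^{C+1}$. To see this, choose the linear part of $\alpha_m$ to separate the distinct vectors $g(s_i)$ and $g(s_i')$. The residues in the variable $\alpha_{m,0}$ are then the differences of their multiplicities. The zero set of this function therefore has dimension at most $C$.

Fix $A'$ on $n'\le N$ nodes. Consider the pairs $(X',\alpha)$ with $X'\in\mathcal L_{n'}$ for which $(A',X')$ is not isomorphic to $\mathcal G$ but has the same output. By (O2), they form a set of dimension at most $D_N+MC<M(C+1)$. Its projection to the space of $\alpha$ is null. A finite union over $A'$, part 1 and Fubini's theorem finish the proof. ∎

### B.3 Proof of Corollary 4.2

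Call $(\theta,\alpha)$ good if, for every connected $A$ on at most $N$ nodes, the set of unidentified $X$ has empty interior. The good parameters form a definable set, which has full measure by Theorem 4.1(2). By (O1), so does its interior.

Take a good rational parameter vector. Each neuron has the form $(y-1)/(y+1)$, where $y$ is a product of rational powers of $2$ and of terms $1+r$, with $r$ an argument of $g$. The network is therefore semialgebraic over $\mathbb Q$. By the Tarski–Seidenberg theorem, the set of unidentified $X$ is described by sign conditions on finitely many nonzero rational polynomials. None of them vanishes at a generic $X$. If the set contained such an $X$, it would contain a neighborhood of $X$, a contradiction. ∎

### B.4 Proof of Proposition 4.3

Fix $A$ on $n\ge d$ nodes, and let $\Psi:\mathbb R^{nd}\to\mathbb R^m$ be definable with $m<D_n$. If $\Psi(X)$ determines the isomorphism class of $(A,X)$, then the fiber through $X$ lies in finitely many congruence classes. Its dimension is thus at most $\binom{d+1}2$. By (O2), the union of such fibers has dimension at most $m+\binom{d+1}2<nd$, so it is null. Taking $\Psi=S$ and $m=nC$ proves part 1. Taking $\Psi=F_{\theta,\alpha}$ proves part 2.

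For part 3, place the center of a star at the origin. As long as its channels vanish, a leaf at $y$ holds multiples of $y$ whose coefficients depend only on $\|y\|$. Its message to channel $q$ of the center at time $t$ is then $f_{t,q}(\|y\|)y$, for a continuous function $f_{t,q}$ determined by $\theta$. Put $\psi(r)=(rf_{t,q}(r))_{t,q}\in\mathbb R^{TC}$.

Choose $TC+1$ disjoint open intervals of positive numbers. On their product, the continuous map $(r_j)\mapsto\sum_j\psi(r_j)$ is not injective, by invariance of domain. Take distinct points $r,r'$ with the same image, and a unit vector $e$. For each $j$ with $r_j\ne r_j'$, place leaves at $r_je$ and $-r'_je$. Their messages sum to zero.

Build a second such group using new disjoint intervals and a direction $e'$. By induction on $t$, the channels of the center always vanish. The node features are therefore independent of the angle between $e$ and $e'$. The edge lengths are distinct, so different angles give non-isomorphic stars. Each has at most $4(TC+1)+1$ nodes. ∎

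### B.5 Complexity

The node features use $TC(C+1)(C+2)+C^2$ parameters, which is $256$ for $T=2$ and $C=4$. For fixed $d$, $T$ and $C$, they are computed with a constant number of operations per edge and constant memory per node. Only the global readout grows with $N$. It costs $O(nMC)$ operations, and Proposition 4.3(2) shows that $M$ must grow linearly in $N$.
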